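\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\PO}{\mathrm{PO}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\AWF}{\gA_{\mathrm{WF}}}
\newcommand{\AWFtwo}{\gA_{\mathrm{WF2}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

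\title{The Minimax Regret of Partially Performative Prediction\\ with Two Deployments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partially performative prediction, the data distribution reacts to the deployed model and also drifts on its own. For convex Lipschitz risks and two deployments per round, Lee and Zrnic bounded the performative optimality regret by $\gO(d\sqrt{T}\,N)$, where $d$ is the dimension, $T$ is the horizon, and $N$ is one plus the path length of the optimal points. The best bound available from bandit convex optimization is $\gO(\sqrt{dTN})$. We remove the polynomial dependence on the horizon. Under the same assumptions and feedback, and without knowing $N$, our algorithm has regret $\tilde{\gO}(d^2N)$. We also prove a lower bound showing that the minimax regret is $\min\{T,\sqrt{dTN},d^2N\}$, up to logarithmic factors in $T$, for all values of the parameters. For performative stability, the same method improves the dependence on the contraction factor $\gamma$ from $(1-\gamma)^{-1}$ to $(1-\gamma)^{-1/2}$, at the cost of a factor $\tilde{\gO}(\sqrt d)$. The algorithms are explicit but not computationally efficient.
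\end{abstract}

\section{Introduction}

A predictive model that is used to make decisions can change the data it is later evaluated on. Borrowers adapt to a credit score, and drivers reroute after a traffic forecast. Performative prediction \cite{perdomo20} describes this through a map $\gD(\theta)$ from models to distributions. Populations also change for reasons unrelated to the model. To account for both effects, Lee and Zrnic \cite{lee26} introduced \emph{partially performative prediction}, in which deploying $\theta$ in round $t$ leads to the distribution and risk
\[
\gD_t(\theta)=(1-\alpha_t)\gD(\theta)+\alpha_tP_t,
\qquad
\PR_t(\theta)=\E_{Z\sim\gD_t(\theta)}[\ell(Z,\theta)].
\]
Here $P_t$ is exogenous and $\alpha_t\in[0,1]$. The minimizer $\theta_t^\PO$ of $\PR_t$ now moves over time, and the learner's \emph{optimality regret} is its total excess risk over this sequence.

Write $V_T^\PO=\sum_{t<T}\|\theta_t^\PO-\theta_{t+1}^\PO\|$ for the path length. A learner that saw all of $\PR_t$ after each round could deploy the previous minimizer and incur regret $\gO(1+V_T^\PO)$. In a performative problem, however, the risk of a model is learned by deploying it. With two deployments per round and convex Lipschitz risks, Theorem~1.2 of \cite{lee26} gives regret $\gO(d\sqrt T(1+V_T^\PO))$. The algorithm of He, Jiang, and Zhang \cite{he25} improves this to $\gO(\sqrt{dT(1+V_T^\PO)})$. Both bounds grow like $\sqrt T$ even if the optimal point never moves.

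Such growth is unavoidable in the usual bandit problem, where the comparator is arbitrary. The performative comparator is special, since it minimizes every individual risk. We ask whether this allows regret proportional to the path length, and at what cost in the dimension.

\subsection{Our contributions}

Our main result is that two deployments suffice to recover the full-information dependence on the path length and the horizon, up to logarithms. Throughout, $\tilde\gO$ hides powers of $\log T$.

\begin{theorem}[Informal]
If every $\PR_t$ is convex and Lipschitz, then a two-deployment algorithm $\gA$, which does not know the path length, achieves
\[
\Reg_T^\PO(\gA)=\tilde\gO\big(d^2\,(1+V_T^\PO)\big).
\]
\end{theorem}

The risks need not be smooth or strongly convex, and consecutive risks need not be close to each other. For example, fix $d$ and let the optimal point move by $t^{-b}$ in round $t$, where $b\in(0,1)$. The bounds of \cite{lee26} and \cite{he25} are of order $T^{3/2-b}$ and $T^{1-b/2}$, while ours is $\tilde\gO(T^{1-b})$. If the path length is bounded, our regret is polylogarithmic in $T$.

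Our second result shows that the factor $d^2$ is necessary.

\begin{theorem}[Informal]
On the Euclidean ball, over convex Lipschitz risks with $1+V_T^\PO\le N$, the minimax optimality regret of two-deployment algorithms is
\[
\min\big\{T,\ \sqrt{dTN},\ d^2N\big\},
\]
up to a factor $\gO(\log^{5/2}T)$.
\end{theorem}

Thus the regret grows like $\sqrt T$ until $T\approx d^3N$, and at most polylogarithmically afterwards. The lower bound has no logarithmic loss and uses an exogenous sequence fixed in advance.

Finally, the method applies to stability regret. Theorem~3.2 of \cite{lee26} bounds it by $\gO((1+V_T^\PS)/(1-\gamma))$, where $V_T^\PS$ is the path length of the stable points and $\gamma<1$ is the contraction factor of retraining. With the same assumptions and feedback, we obtain $\tilde\gO(\sqrt{d/(1-\gamma)}\,(1+V_T^\PS))$. This is an improvement near the threshold $\gamma=1$, once $1/(1-\gamma)$ exceeds $d$ by logarithmic factors.

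\subsection{Related work}

Our work follows the literature on performative prediction \cite{perdomo20}, and we take the model and both regret notions from \cite{lee26}. Conditions for convexity of the performative risk appear in \cite{miller21,lee26}. Farina and Perdomo \cite{farina26} use cutting planes to find stable mixtures for a fixed distribution map. Using the residual of a contraction as a cut goes back at least to \cite{sikorski93}.

The closest results concern dynamic regret with two-point feedback. Against arbitrary comparators, Zhao et al.\ \cite{zhao21} obtain $\gO(d\sqrt{TN})$ and He et al.\ \cite{he25} obtain $\gO(\sqrt{dTN})$. The corresponding lower bounds \cite{duchi15,zhao21} do not restrict the movement of the per-round minimizers, so they do not apply here. Against the minimizers, Yang et al.\ \cite{yang16} obtain a $\sqrt{TN}$ rate with two-point feedback and prove a lower bound for noisy gradients. Their bounds that are linear in $N$ require full information, or smoothness together with further conditions. Recent refinements exploit slowly varying or predictable gradients \cite{yu26,wang26}, which we do not assume.

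Another related thread studies low-regret cutting planes \cite{gollapudi21}, where the target is fixed and a full separating hyperplane is observed in each round. The optimal regret there is now known to be of order $\sqrt d$; see \cite{cai26,sakaue26a,gupta26}. Sakaue \cite{sakaue26b} extends this to small-loss bounds with subgradient feedback, by controlling the linearized regret minus a multiple of the sum of its absolute terms. Section~\ref{sec:stab} controls the same quantity. Our problem differs in that the target moves, and two function values provide only one directional derivative.

At a technical level, our selection rule is a version of Sellke's functional Steiner point of a work function \cite{sellke20}; see also \cite{argue20}. It is also the mean of a perturbed leader \cite{kalai05}. Perturbations with bounded density ratios were used for small-loss bounds in \cite{abernethy19}, and perturbed leaders for nonconvex losses were analyzed in \cite{suggala20}. We explore in Lewis position \cite{lewis78} and extract curvature from Gaussian perturbations, as is done for convex bandits in \cite{lattimore23}. Our lower bound shares with that of Rajaraman and Han \cite{rajaraman26}, for noisy one-point feedback, the idea of hiding a vector behind an unknown Gaussian matrix. Our instance is different. We control information about the matrix by comparing posterior entropy with posterior second moments, in the spirit of \cite{eldan20}.

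\section{Preliminaries}

Models lie in a convex compact set $\Theta\subset\R^d$ of diameter $D_\Theta$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\sB^d$ for the unit ball, and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. We assume $T\ge3$, and the sequence $(\alpha_t,P_t)$ is fixed before the interaction.

A \emph{performatively optimal point} $\theta_t^\PO$ is a minimizer of $\PR_t$ over $\Theta$. If there are several, our upper bounds hold for every selection. A \emph{performatively stable point} $\theta_t^\PS$ is a fixed point of the retraining map
\[
\gG_t(\theta)=\argmin_{\theta'\in\Theta}\E_{Z\sim\gD_t(\theta)}[\ell(Z,\theta')].
\]
The path lengths of these two sequences are $V_T^\PO$ and $V_T^\PS$. The stability regret of an algorithm deploying $\theta_1,\dots,\theta_T$ is
\[
\Reg_T^\PS(\gA)=\sum_{t=1}^T\big(\E[\PR_t(\theta_t)]-\PR_t(\theta_t^\PS)\big).
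\]
A \emph{two-deployment algorithm} chooses $\phi_t^+,\phi_t^-\in\Theta$ using its past observations and internal randomness, and then observes the two numbers $\PR_t(\phi_t^\pm)$. As in \cite[Section~5.1]{lee26}, its optimality regret is
\[
\Reg_T^\PO(\gA)=\sum_{t=1}^T\Big(\max_{\pm}\E[\PR_t(\phi_t^\pm)]-\PR_t(\theta_t^\PO)\Big).
\]

We always assume that each $\PR_t$ is $L$-Lipschitz on $\Theta$. The algorithms know $\Theta$, $L$, and $T$. Theorems are stated for general $L$ and $D_\Theta$. Elsewhere, except in the lower bound, we rescale so that $L=D_\Theta=1$.

\section{Tracking with work functions}
\label{sec:wf}

Both of our algorithms maintain a continuous function $W_t:\Theta\to\R$, which scores the evidence against each point being the current target. After round $t$, they build a continuous surrogate loss $h_t$ from the feedback and set
\begin{equation}
\tag{WF}\label{eq:wf}
W_{t+1}(x)=\min_{x'\in\Theta}\big\{W_t(x')+h_t(x')+R\|x-x'\|\big\},
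\qquad W_1\equiv0,\quad R=2(d+\log T).
\end{equation}
Let $p\in\R^d$ have density proportional to $e^{-\|p\|}$, and write $\hat p=p/\|p\|$. For a continuous, possibly nonconvex $W$, define
\[
x_W(p)=\argmin_{x\in\Theta}\{W(x)-\ip px\},\qquad
\theta(W)=\E_p[x_W(p)],\qquad
\Psi(W)=\E_p\min_{x\in\Theta}\{W(x)-\ip px\}.
\]
The minimizer is unique for almost every $p$ (see Appendix~\ref{app:wf}), and $\theta(W)\in\Theta$ by convexity. The algorithms deploy at or near $\theta_t=\theta(W_t)$, and $\Psi$ is the potential in the analysis.

The first lemma accounts for all movement of the target.

\begin{lemma}\label{lem:track}
For any continuous $h_1,\dots,h_T$ and any $u_1,\dots,u_T\in\Theta$,
\[
\sum_{t=1}^T\big(\Psi(W_t+h_t)-\Psi(W_t)-h_t(u_t)\big)\le d+1+R\sum_{t=1}^{T-1}\|u_t-u_{t+1}\|.
\]
\end{lemma}

It therefore suffices to design $h_t$ so that each summand dominates the regret of its round. The second lemma estimates the summands. Put $\psi(a)=ae^a$.

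\begin{lemma}\label{lem:step}
Let $W,h$ be continuous and let $X=x_W(p)-\theta(W)$. Let $q$ be an integrable random vector, independent of $p$, such that $h(x)-h(x')\le\E_q|\ip q{x-x'}|$ for all $x,x'\in\Theta$. Then
\[
\Psi(W+h)-\Psi(W)\ge\E_p[h(x_W(p))]-\E_{p,q}\big[|\ip qX|\,\psi(|\ip q{\hat p}|)\big].
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:wf}. The error term in Lemma~\ref{lem:step} scales with the spread of $X$. If $h$ has a convex kink at $\theta(W)$, the first term scales with the spread as well, and it pays for the error once the step size is small. Consequently, the step size need not decay polynomially in $T$.

\section{Stability under partial performativity}
\label{sec:stab}

We first treat the simpler case in which the learner receives a full vector $g_t$ after deploying $\theta_t=\theta(W_t)$. Let $\AWF$ be the algorithm that runs \eqref{eq:wf} with
\[
h_t(x)=\eta\Big(\ip{g_t}{x-\theta_t}+\frac12|\ip{g_t}{x-\theta_t}|\Big),
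\qquad
\eta=\max\Big\{\frac16,\ \frac1{11}\sqrt{\frac d{\log T}}\Big\}.
\]

\begin{proposition}\label{prop:cuts}
If $\|g_t\|\le1$, $u_t\in\Theta$, and $\ip{g_t}{\theta_t-u_t}\ge0$ for all $t$, then $\AWF$ satisfies
\[
\sum_{t=1}^T\ip{g_t}{\theta_t-u_t}\le C\big(\sqrt{d\log T}+\log T\big)\Big(1+\sum_{t=1}^{T-1}\|u_t-u_{t+1}\|\Big).
\]
\end{proposition}

Retraining supplies such vectors. Suppose that $\ell$ is $\mu$-strongly convex in $\theta$, that $\nabla_\theta\ell$ is $\beta_z$-Lipschitz in $z$, and that $\gD$ is $\epsilon$-Lipschitz in Wasserstein-$1$ distance. Lemma~3.1 of \cite{lee26} then gives, for every $\theta\in\Theta$,
\begin{equation}\label{eq:contract}
\|\gG_t(\theta)-\theta_t^\PS\|\le\gamma\|\theta-\theta_t^\PS\|,
\qquad \gamma=(1-\min_t\alpha_t)\,\epsilon\beta_z/\mu.
\end{equation}

\begin{theorem}\label{thm:stab}
Suppose that \eqref{eq:contract} holds with $\gamma<1$. Run $\AWF$ with $g_t$ the unit vector along $\theta_t-\gG_t(\theta_t)$, or $g_t=0$ if this difference vanishes. Then
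\[
\Reg_T^\PS(\AWF)\le\frac{CL\,(\sqrt{d\log T}+\log T)}{\sqrt{1-\gamma^2}}\,\big(D_\Theta+V_T^\PS\big).
\]
\end{theorem}

The proofs are in Appendix~\ref{app:stab}. Like repeated risk minimization, this algorithm retrains once per round and does not need to know $\gamma$.

\section{Optimality under partial performativity}

We now return to two-deployment feedback. As in \cite{lee26}, we assume that $r\sB^d\subseteq\Theta$ for some $r>0$.

\subsection{An algorithm with two deployments}
\label{sec:alg}

An unbiased estimate of the gradient is not enough for the approach above, because the kink in the surrogate is nonlinear in the gradient. We instead construct a random nonconvex surrogate whose \emph{expectation} has the required shape. Its variance is controlled by exploring in coordinates adapted to the spread of $x_{W_t}(p)$.

\begin{lemma}[Regularized Lewis position]\label{lem:lewis}
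For every random vector $X$ with $\|X\|\le1$, there is a positive definite matrix $A$ such that, with the convention $0/0=0$,
\[
A^2=\E\Big[\frac{XX^\top}{\|A^{-1}X\|}\Big]+\frac I{T^2},
\qquad \E\|A^{-1}X\|\le d,
\qquad \frac IT\preceq A\preceq2I.
\]
\end{lemma}

The proof is in Appendix~\ref{app:aux}. For a small universal constant $c_0\in(0,1]$, set
\begin{gather*}
K=\lceil2\log_2T\rceil+1,\qquad \Lambda=\{2^{-j}:0\le j<K\},\qquad
\beta=(8\log T)^{-1/2},\qquad \eta=c_0\beta/d,\\
\rho=1/(KT),\qquad \bar r=\rho r/2,\qquad \delta=\bar r/(200d^2T^6).
\end{gather*}
In round $t$, the algorithm $\AWFtwo$ proceeds as follows.
\begin{enumerate}
\item Let $\theta_t=\theta(W_t)$, and let $A_t$ be given by Lemma~\ref{lem:lewis} for $X=x_{W_t}(p)-\theta_t$.
\item Independently draw $\lambda_t\sim\Unif(\Lambda)$, $\xi_t\sim\gN(0,I)$, and $o_t\sim\Unif(\sB^d)$. Let $B_t=(A_t^2+\beta^2\lambda_t^2I)^{1/2}$.
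\item Deploy $\phi_t^-=(1-\rho)\theta_t+\bar ro_t$ and $\phi_t^+=\phi_t^-+\delta B_t\xi_t$. If $\delta\|B_t\xi_t\|>\bar r$, use $\phi_t^+=\phi_t^-$ instead.
\item Compute the bit $b_t=\one\{\PR_t(\phi_t^+)-\PR_t(\phi_t^-)>\delta\lambda_t\}$, and apply \eqref{eq:wf} with
\begin{equation}\label{eq:surrogate}
h_t(x)=\eta\lambda_tb_t\Big(\ip{\xi_t}{y}_+-\frac{\|y\|}{\sqrt{2\pi}}\Big),
\qquad y=B_t^{-1}(x-\theta_t).
\end{equation}
\end{enumerate}
Both deployed models lie in $(1-\rho)\theta_t+\rho\Theta$. They are therefore feasible, and within distance $\rho$ of $\theta_t$ and of each other. The random threshold $\lambda_t$ guesses the size of the gradient in the adapted coordinates. The key lemma shows that a correct guess pays for all incorrect ones.

\begin{lemma}\label{lem:key}
Fix a continuous $W$, a vector $g$ with $\|g\|\le1$, and $u\in\Theta$. Let $\theta=\theta(W)$ and suppose that $\ip g{\theta-u}\ge-\rho$. Form $A,\lambda,\xi,B$ as in Steps 1 and 2, and define $h$ by \eqref{eq:surrogate} with $b=\one\{\ip g{B\xi}>\lambda\}$. Then
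\[
\E_{\lambda,\xi}\big[\Psi(W+h)-\Psi(W)-h(u)\big]\ge\frac\eta K\Big(c\,\ip g{\theta-u}-\frac CT\Big).
\]
\end{lemma}

The condition $\ip g{\theta-u}\ge-\rho$ is where we use that the comparator minimizes the current risk. Combining this lemma with Lemma~\ref{lem:track} gives our main bound.

\begin{theorem}\label{thm:upper}
Suppose that $\PR_t$ is convex and $L$-Lipschitz for all $t$. Then
\[
\Reg_T^\PO(\AWFtwo)\le CLd\,(\log T)^{3/2}\Big(dD_\Theta+(d+\log T)\,V_T^\PO\Big).
\]
\end{theorem}

Lemma~\ref{lem:key} and Theorem~\ref{thm:upper} are proved in Appendix~\ref{app:upper}. For \emph{strongly} convex risks, Theorem~5.2 of \cite{lee26} gives $\gO(d^2\log T+\sum_tt\,\|\theta_t^\PO-\theta_{t+1}^\PO\|)$. Theorem~\ref{thm:upper} matches the first term up to logarithms without strong convexity, and replaces the growing weight $t$ by $\tilde\gO(d^2)$.

\subsection{A matching lower bound}

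\begin{theorem}\label{thm:lower}
Let $\Theta$ be a Euclidean ball in $\R^d$, let $V\ge0$, and put $N=1+V/D_\Theta$. Fix any $\alpha\in(0,1]$. For every two-deployment algorithm $\gA$, there is an instance with $\alpha_t\equiv\alpha$, convex $L$-Lipschitz risks, unique optimal points, and $V_T^\PO\le V$, such that
\[
\Reg_T^\PO(\gA)\ge cLD_\Theta\min\big\{T,\ \sqrt{dTN},\ d^2N\big\}.
\]
\end{theorem}

Each of the three terms is attainable. The first is trivial. For the second, He et al.\ \cite[Corollary~3.1]{he25} bound the expected dynamic regret on the ball, averaged over the two deployments, by $\gO(LD_\Theta\sqrt{dTN})$. Excess risks are nonnegative, so $\Reg_T^\PO$ is at most twice this average. Theorem~\ref{thm:upper} attains the third term up to a factor $\gO(\log^{5/2}T)$.

The hard instance hides a weak signal $v$ behind noise supported on an unknown subspace. The orthogonal complement of this subspace contains a common minimizer of all the risks. The next lemma shows that order $d^3$ rounds pass before the learner can exploit the noiseless directions to find $v$.

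\begin{lemma}\label{lem:info}
Let $d\ge32$, $m=\lfloor d/2\rfloor$, and $\kappa>0$. Let $G\in\R^{m\times d}$, $v\in\R^d$, and $\zeta_1,\dots,\zeta_n\in\R^m$ have independent standard Gaussian entries, and put
\[
g_t=G^\top\zeta_t/\sqrt m+\kappa v.
\]
In round $t$, a randomized learner chooses $\phi_t^\pm\in\sB^d$ from its past observations and observes $\ip{g_t}{\phi_t^\pm}$. Then, for all $t\le n$,
\[
\E\ip v{\phi_t^\pm}^2\le1+Cn(\kappa^2+d^{-2}).
\]
Moreover, almost surely, $G\phi_t^\pm\ne0$ whenever $\phi_t^\pm\ne0$.
\end{lemma}

Lemma~\ref{lem:info} and Theorem~\ref{thm:lower} are proved in Appendix~\ref{app:lower}.

\section{Conclusion}

We determined, up to logarithmic factors, the minimax optimality regret of partially performative prediction with two deployments and convex Lipschitz risks. Over long horizons it equals $d^2$ times one plus the path length.

Several questions remain. Our algorithms store a function on $\Theta$ and solve nonconvex problems, and we do not know whether the rate can be attained in polynomial time. The exact logarithmic factors are open, as is the optimality of Theorem~\ref{thm:stab}. Finally, like the two-deployment theorem of \cite{lee26}, our optimality results concern exact risk values. They do not cover feedback consisting of a single sample.

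\appendix

\section{Auxiliary lemmas}
\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:lewis}]
The function $M\mapsto2\,\E\sqrt{X^\top MX}+T^{-2}\tr M-\log\det M$ is differentiable on positive definite matrices. It tends to infinity when an eigenvalue tends to $0$ or $\infty$, so it has a minimizer. At the minimizer,
\[
M^{-1}=\E\big[XX^\top/\sqrt{X^\top MX}\big]+T^{-2}I.
\]
Taking $A=M^{-1/2}$ gives the identity and $A\succeq I/T$. Multiplying by $M$ and taking traces gives $\E\|A^{-1}X\|\le d$. Finally, $\|A^{-1}X\|\ge\|X\|/\|A\|$ implies $\|A\|^2\le\|A\|+1$, so $\|A\|\le2$.
\end{proof}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

\begin{lemma}\label{lem:kernel}
For $\tau>0$ and jointly Gaussian standard variables $Z_1,Z_2$ with correlation $s\in[-1,1]$, let
\[
k_\tau(s)=\E\big[\one\{Z_1>\tau\}\big((Z_2)_+-1/\sqrt{2\pi}\big)\big].
\]
\begin{enumerate}
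\item[(i)] For all $\tau$ and $s$, we have $\frac12\varphi(\tau)s\le k_\tau(s)\le\varphi(\tau)s_+$.
\item[(ii)] If $\tau\in[\frac13,1]$, then $k_\tau(s)\ge\frac12\varphi(\tau)s+cs^2$ for all $s$, and $k_\tau(s)\le cs$ for $s\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $k_\tau$ is continuous, and $k_\tau(0)=0$ by independence. For $|s|<1$, put $a=s/\sqrt{1-s^2}$. Then
\[
\E[(Z_2)_+\mid Z_1=z]=sz\,\Phi(az)+\sqrt{1-s^2}\,\varphi(az),
\]
whose derivative in $s$ is $z\Phi(az)-a\varphi(az)$. Multiplied by $\varphi(z)$, this equals $-\frac{d}{dz}[\varphi(z)\Phi(az)]$. Integrating over $z>\tau$ yields
\[
k_\tau'(s)=\varphi(\tau)\,\Phi\big(\tau s/\sqrt{1-s^2}\big).
\]
So $k_\tau$ is convex, $0\le k_\tau'\le\varphi(\tau)$, and $k_\tau'(0)=\varphi(\tau)/2$. This proves (i).

For (ii), the function $k_\tau'(s)-k_\tau'(0)$ is odd. For $s\ge0$ it is at least $\varphi(\tau)(\Phi(\tau s)-\frac12)\ge\varphi(1)^2s/3$, and integrating gives the first claim. For $s\le0$, convexity gives $k_\tau(s)\le|s|k_\tau(-1)=s(1-\Phi(\tau))/\sqrt{2\pi}$, which gives the second.
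\end{proof}

We also use the following known inequality.

\begin{lemma}[Hiai and Petz \cite{hiai93}; Golden--Thompson]\label{lem:trace}
For positive definite $A,B$ and $s\in[0,1]$,
\[
\tr\big(A^{1/2}(A^{-1/2}BA^{-1/2})^sA^{1/2}\big)\le\tr e^{(1-s)\log A+s\log B}\le\tr(A^{1-s}B^s).
\]
\end{lemma}

\section{Proofs for work functions}
\label{app:wf}

For continuous $W$, let $F(p)=\max_{x\in\Theta}\{\ip px-W(x)\}$, so that $\Psi(W)=-\E F(p)$. The function $F$ is convex and Lipschitz, and every maximizer is a subgradient of $F$ at $p$. Hence $x_W(p)$ is unique and equals $\nabla F(p)$ for almost every $p$.

\subsection{Proof of Lemma~\ref{lem:track}}

The norm $\|p\|$ has the Gamma distribution with shape $d$, so $\E\|p\|=d$ and $\E e^{\|p\|/2}=2^d$. Since $a_+\le e^{a/2}$,
\[
\E(\|p\|-R)_+\le2^de^{-R/2}\le1/T.
\]
For $x,x'\in\Theta$ we have $R\|x-x'\|-\ip p{x-x'}\ge-(\|p\|-R)_+$. Thus \eqref{eq:wf} gives $\Psi(W_{t+1})\ge\Psi(W_t+h_t)-1/T$. Summing,
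\[
\sum_{t=1}^T\big(\Psi(W_t+h_t)-\Psi(W_t)\big)\le\Psi(W_{T+1})-\Psi(W_1)+1.
\]
Because $\E p=0$, we have $-\Psi(W_1)=\E\max_x\ip p{x-u_1}\le d$ and $\Psi(W_{T+1})\le W_{T+1}(u_T)$. Finally, set $u_{T+1}=u_T$ and sum the inequalities
\[
W_{t+1}(u_{t+1})\le W_t(u_t)+h_t(u_t)+R\|u_t-u_{t+1}\|
\]
to bound $W_{T+1}(u_T)$. This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Fix $p$ and write $x=x_W(p)$. For every $x'\in\Theta$, the assumption on $h$ gives
\begin{align*}
\ip p{x'}-W(x')-h(x')
&\le-h(x)+\E_q\max_\pm\big\{\ip{p\pm q}{x'}-W(x')\mp\ip qx\big\}\\
&\le F(p)-h(x)+\E_q\max_\pm\big\{F(p\pm q)-F(p)\mp\ip qx\big\}.
\end{align*}
Both terms in the last maximum are nonnegative, since $x\in\partial F(p)$. Bound the maximum by their sum, maximize over $x'$, and average over $p$. This yields
\begin{equation}\label{eq:second}
\Psi(W+h)-\Psi(W)\ge\E_p[h(x_W(p))]-\E_{p,q}\big[F(p+q)+F(p-q)-2F(p)\big].
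\end{equation}
Now fix $q$ and write $X(p)=x_W(p)-\theta(W)$. Integrating the gradient of $F$ and changing variables,
\begin{align*}
\E_p\big[F(p+q)+F(p-q)-2F(p)\big]
&=\int_0^1\E_p\ip q{X(p+sq)-X(p-sq)}\,ds\\
&=\int_0^1\E_p\Big[\ip q{X(p)}\big(e^{\|p\|-\|p-sq\|}-e^{\|p\|-\|p+sq\|}\big)\Big]ds.
\end{align*}
Let $a=|\ip q{\hat p}|$. Both exponents are at most $a$, by convexity of the norm. They differ by
\[
\frac{4s|\ip pq|}{\|p+sq\|+\|p-sq\|}\le2sa.
\]
The exponentials therefore differ by at most $2sae^a$. Integrating over $s$ and substituting into \eqref{eq:second} completes the proof. \qed

\section{Proofs for stability}
\label{app:stab}

\subsection{Proof of Proposition~\ref{prop:cuts}}

Apply Lemma~\ref{lem:step} with $q=\frac32\eta g_t$, and let $a=|\ip q{\hat p}|$. Since $\E X=0$, $\|X\|\le1$, and $3\psi(1/4)<1$,
\[
\Psi(W_t+h_t)-\Psi(W_t)\ge\frac\eta2\,\E\big[|\ip{g_t}X|(1-3\psi(a))\big]\ge-\frac{3\eta}2\,\E\big[\psi(a)\one\{a>1/4\}\big].
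\]
If $\eta=1/6$, then $a\le1/4$ and the last expectation is zero. Otherwise, $\|q\|^2\le d/(50\log T)$. In that case we use
\[
\psi(a)\one\{a>1/4\}\le e^{2a}e^{8(a-1/4)\log T}\le T^{-2}e^{10a\log T}
\]
and the standard bound $\E e^{\ip z{\hat p}}\le e^{\|z\|^2/(2d)}$ for a uniform unit vector. These bound the expectation by $2/T$. In both cases, $\Psi(W_t+h_t)-\Psi(W_t)\ge-3\eta/T$.

The sign assumption gives $-h_t(u_t)=\frac\eta2\ip{g_t}{\theta_t-u_t}$. By Lemma~\ref{lem:track},
\[
\frac\eta2\sum_{t=1}^T\ip{g_t}{\theta_t-u_t}\le3\eta+d+1+R\sum_{t=1}^{T-1}\|u_t-u_{t+1}\|.
\]
The claim follows from $d+1\le R$ and $R/\eta\le22\sqrt{d\log T}+12\log T$. \qed

\subsection{Proof of Theorem~\ref{thm:stab}}

Let $e=\theta_t-\theta_t^\PS$ and $z=\theta_t-\gG_t(\theta_t)$. By \eqref{eq:contract}, $\|e-z\|^2\le\gamma^2\|e\|^2$, and so
\[
2\ip ze\ge(1-\gamma^2)\|e\|^2+\|z\|^2\ge2\sqrt{1-\gamma^2}\,\|e\|\|z\|.
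\]
If $z=0$, the first inequality forces $e=0$. In all cases, $\ip{g_t}e\ge\sqrt{1-\gamma^2}\,\|e\|$. The regret is at most $L\sum_t\|\theta_t-\theta_t^\PS\|$, so Proposition~\ref{prop:cuts} with $u_t=\theta_t^\PS$ gives the result. \qed

\section{Proofs for the two-deployment algorithm}
\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:key}}

If $g=0$, then $h=0$ and the claim is trivial. Otherwise, put
\[
X=x_W(p)-\theta,\qquad e=\ip g{\theta-u}\ge-\rho,\qquad w=\|Ag\|\in[\|g\|/T,\,2].
\]
For $\lambda\in\Lambda$, let $B_\lambda=(A^2+\beta^2\lambda^2I)^{1/2}$, $\sigma_\lambda=\|B_\lambda g\|$, and $\tau_\lambda=\lambda/\sigma_\lambda$. We have
\begin{equation}\label{eq:B}
w^2\le\sigma_\lambda^2\le w^2+\beta^2\lambda^2,
\qquad \|B_\lambda^{-1}X\|\le\|A^{-1}X\|,
\qquad \|B_\lambda^{-1}\|\le\frac1{\beta\lambda}.
\end{equation}

\paragraph{The mean surrogate.}
Let $H_\lambda(x)=\E_\xi[h(x)\mid\lambda]/\eta$, so $H_\lambda(\theta)=0$. For $x\ne\theta$, let $y=B_\lambda^{-1}(x-\theta)$. The variables $\ip g{B_\lambda\xi}/\sigma_\lambda$ and $\ip\xi y/\|y\|$ are jointly Gaussian and standard. Hence, in the notation of Lemma~\ref{lem:kernel},
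\begin{equation}\label{eq:H}
H_\lambda(x)=\lambda\|y\|\,k_{\tau_\lambda}\Big(\frac{\ip g{x-\theta}}{\sigma_\lambda\|y\|}\Big).
\end{equation}
Part (i) of that lemma and $\E X=0$ give, for every $\lambda$,
\begin{equation}\label{eq:allscales}
\E_pH_\lambda(\theta+X)\ge0,
\qquad H_\lambda(u)\le\tau_\lambda\varphi(\tau_\lambda)(-e)_+\le\rho.
\end{equation}

Suppose that $w\ge T^{-2}$. Then some $\lambda\in\Lambda$ lies in $[w/2,w]$. For this $\lambda$, \eqref{eq:B} gives $\sigma_\lambda^2\le2w^2$ and $\tau_\lambda\in[\frac13,1]$. By \eqref{eq:H}, Lemma~\ref{lem:kernel}(ii), \eqref{eq:B}, and Lemma~\ref{lem:lewis},
\[
\E_pH_\lambda(\theta+X)\ge\frac{c\lambda}{\sigma_\lambda^2}\,\E_p\frac{\ip gX^2}{\|B_\lambda^{-1}X\|}
\ge\frac c{4w}\Big(w^2-\frac{\|g\|^2}{T^2}\Big)\ge\frac c4\Big(w-\frac1T\Big).
\]
Lemma~\ref{lem:kernel}(ii) also gives $H_\lambda(u)\le-ce/3$ if $e\ge0$. Using \eqref{eq:allscales} for all remaining terms, and $K\rho=1/T$, we obtain
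\begin{equation}\label{eq:gain}
\sum_{\lambda\in\Lambda}\big(\E_pH_\lambda(\theta+X)-H_\lambda(u)\big)\ge c\,(w+e_+)-\frac CT.
\end{equation}
If $w<T^{-2}$, then $e_+\le\|g\|\le Tw<1/T$. In that case \eqref{eq:gain} follows from \eqref{eq:allscales} alone.

\paragraph{The error term.}
Fix $\lambda$. For an independent $\xi'\sim\gN(0,I)$, we have $\|y\|/\sqrt{2\pi}=\E\ip{\xi'}y_+$. Let $\omega$ equal $\xi$ or $\xi'$ according to an independent fair coin. Since $a\mapsto a_+$ is $1$-Lipschitz, conditionally on $\xi$ the function $h$ satisfies the hypothesis of Lemma~\ref{lem:step} with
\[
q=2\eta\lambda b\,B_\lambda^{-1}\omega.
\]
Let $\mathrm{Err}_\lambda=\E[|\ip qX|\,\psi(|\ip q{\hat p}|)]$, where the expectation now includes $\xi$. Unconditionally, $\omega$ is standard Gaussian and independent of $p$. Let $Z\sim\gN(0,1)$. For fixed $p$, H\"older's inequality with exponents $2,4,4$ and \eqref{eq:B} bound the expectation over $(\xi,\omega)$ by
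\[
\Pr(b=1)^{1/2}\cdot 2\eta\lambda\,3^{1/4}\|B_\lambda^{-1}X\|\cdot\big(\E\,\psi(2\eta|Z|/\beta)^4\big)^{1/4}.
\]
The first factor is at most $e^{-\tau_\lambda^2/4}$. The last is at most $C\eta/\beta$, because $\eta\le\beta$. Since $\E\|B_\lambda^{-1}X\|\le d$ and $\eta d/\beta=c_0$, we get
\[
\mathrm{Err}_\lambda\le Cc_0\,\eta\lambda\,e^{-\tau_\lambda^2/4}.
\]
By \eqref{eq:B}, $\tau_\lambda^2\ge\frac12\min\{\lambda^2/w^2,\beta^{-2}\}$, so $e^{-\tau_\lambda^2/4}\le e^{-\lambda^2/(8w^2)}+1/T$. The dyadic sum $\sum_\lambda\lambda e^{-\lambda^2/(8w^2)}$ is at most $Cw$, as one sees by splitting it at $\lambda=w$. Therefore
\begin{equation}\label{eq:cost}
\sum_{\lambda\in\Lambda}\mathrm{Err}_\lambda\le Cc_0\,\eta\,(w+1/T).
\end{equation}

\paragraph{Combining the bounds.}
By Lemma~\ref{lem:step}, \eqref{eq:gain}, and \eqref{eq:cost},
\[
\E\big[\Psi(W+h)-\Psi(W)-h(u)\big]\ge\frac\eta K\Big(c\,e_++(c-Cc_0)\,w-\frac CT\Big).
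\]
The constants $c,C$ do not depend on $c_0\in(0,1]$. Choosing $c_0\le c/C$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Extend $\PR_t$ to the convex $1$-Lipschitz function $f_t(x)=\min_{x'\in\Theta}\{\PR_t(x')+\|x-x'\|\}$ on $\R^d$. Given the past, $\phi_t^-$ is uniform on a ball, so $g_t=\nabla f_t(\phi_t^-)$ exists almost surely. The \emph{ideal run} of the algorithm uses the same random draws, but replaces $b_t$ by $\one\{\ip{g_t}{B_t\xi_t}>\lambda_t\}$. We bound its regret and then compare it with the actual run.

\paragraph{The ideal run.}
Let $e_t=\ip{g_t}{\theta_t-\theta_t^\PO}$. Optimality of $\theta_t^\PO$ and convexity give
\[
0\le f_t(\phi_t^-)-f_t(\theta_t^\PO)\le\ip{g_t}{\phi_t^--\theta_t^\PO}\le e_t+\rho.
\]
Thus $e_t\ge-\rho$, and both deployed models have excess risk at most $e_t+2\rho$. Conditionally on the past and on $o_t$, the objects $W_t$ and $g_t$ are fixed, while $(\lambda_t,\xi_t)$ keeps its distribution. So Lemma~\ref{lem:key} applies with $u=\theta_t^\PO$. Summing over $t$ and using Lemma~\ref{lem:track},
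\[
\frac\eta K\Big(c\sum_{t=1}^T\E e_t-C\Big)\le d+1+RV_T^\PO.
\]
We have $K/\eta\le Cd(\log T)^{3/2}$ and $\rho T\le1$. The ideal run therefore satisfies
\begin{equation}\label{eq:ideal}
\E\sum_{t=1}^T\Big(\max_\pm f_t(\phi_t^\pm)-f_t(\theta_t^\PO)\Big)\le Cd(\log T)^{3/2}\big(d+(d+\log T)V_T^\PO\big).
\end{equation}

\paragraph{The actual run.}
We show that in each round of the ideal run, the two definitions of the bit disagree with probability at most $T^{-2}$. Condition on the past and on $\lambda_t$, and drop the index $t$. Let $a=B\xi$, so $\E\|a\|^2\le5d$. By convexity, almost surely,
\[
0\le\Delta:=\frac{f(\phi^-+\delta a)-f(\phi^-)}\delta-\ip ga\le\ip{\nabla f(\phi^-+\delta a)-\nabla f(\phi^-)}a.
\]
For fixed $a$, the laws of $\phi^-$ and $\phi^-+\delta a$ are at total variation distance at most $1-(1-\delta\|a\|/\bar r)_+^d\le d\delta\|a\|/\bar r$. Since $|\ip{\nabla f}a|\le\|a\|$,
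\[
\E\Delta\le2d\delta\,\E\|a\|^2/\bar r\le1/(20T^6).
\]
A disagreement requires one of the following three events.
\begin{itemize}
\item $\delta\|a\|>\bar r$. By Markov's inequality, this has probability at most $5d\delta^2/\bar r^2\le1/(3T^2)$.
\item $\Delta>\lambda/(3T^2)$. Since $\lambda\ge1/(2T^2)$, this has probability at most $6T^4\,\E\Delta\le1/(3T^2)$.
\item $\ip ga\in[\lambda-\lambda/(3T^2),\lambda]$. Every centered normal density is at most $1/(z\sqrt{2\pi e})$ at $z>0$, so this has probability at most $1/(3T^2)$.
\end{itemize}
Hence the two runs coincide with probability at least $1-1/T$. The sum in \eqref{eq:ideal} always lies in $[0,T]$, so its expectation in the actual run is larger by at most $1$. That expectation is at least $\Reg_T^\PO(\AWFtwo)$. Restoring $L$ and $D_\Theta$ completes the proof. \qed

\section{Proofs for the lower bound}
\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:info}}

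Let $\Xi_t\in\R^{d\times2}$ be a function of $\phi_t^\pm$ with orthonormal columns whose span contains both points. We may give the learner all of $\Xi_t^\top g_t$.

For the analysis, draw three further independent copies of each $\zeta_t$, and set
\[
Y_t=\Xi_t^\top G^\top[\zeta_t,\zeta_t',\zeta_t'',\zeta_t''']/\sqrt m\in\R^{2\times4}.
\]
Let $\gF_t$ be generated by $v$, the learner's randomness, and $Y_1,\dots,Y_t$. These determine the learner's observations, so $\Xi_t$ is $\gF_{t-1}$-measurable. Also, $G$ is independent of $\gF_0$. Define
\[
M=\frac{G^\top G}m,\qquad \Gamma_t=\E[M\mid\gF_t],\qquad
Q_t=\Xi_t^\top M\Xi_t,\qquad \bar Q_t=\Xi_t^\top\Gamma_{t-1}\Xi_t,\qquad S_t=Y_tY_t^\top.
\]
Given $G$ and $\gF_{t-1}$, the columns of $Y_t$ are independent with law $\gN(0,Q_t)$. We track the mutual information $\mathcal I_t$ between $G$ and $\gF_t$, together with
\[
E_t=-\E\log\det\Gamma_t,\qquad \nu_t=\E[\log\det\bar Q_t-\log\det Q_t].
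\]
Both are nonnegative by Jensen's inequality, and $E_0=\mathcal I_0=0$. Steps 1 and 2 bound $E_n$ from above and below in terms of $\sum_t\nu_t$, which forces $E_n$ to be small. Steps 3 and 4 turn this into a bound on what is learned about $v$.

\paragraph{Step 1: an upper bound on $E_n$.}
We first check finiteness by induction. Suppose that $\mathcal I_{t-1}<\infty$. If $G$ were independent of $\Xi_t$, then $\det(mQ_t)$ would be a product of independent $\chi^2_m$ and $\chi^2_{m-1}$ variables, and its reciprocal would have finite mean. The Donsker--Varadhan inequality therefore gives $\E\log(1+1/\det Q_t)<\infty$. Hence $\nu_t<\infty$ and $Q_t\succ0$ almost surely. The latter implies the last claim of the lemma.

By the chain rule, and by comparison with the reference law $\gN(0,\bar Q_t)^{\otimes4}$,
\[
\mathcal I_t-\mathcal I_{t-1}\le4\,\E\,\mathrm{KL}\big(\gN(0,Q_t)\,\|\,\gN(0,\bar Q_t)\big)=2\nu_t,
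\]
where we used $\E[Q_t\mid\gF_{t-1}]=\bar Q_t$. Thus $\mathcal I_t<\infty$, which closes the induction.

Among laws of $G$ with $\E M=\Gamma$, the entropy is maximized by independent $\gN(0,\Gamma)$ rows. The KL divergence of the posterior given $\gF_t$ from the prior is thus at least $\frac m2(\tr\Gamma_t-d-\log\det\Gamma_t)$. Since $\E\tr\Gamma_t=d$, we get $\mathcal I_t\ge\frac m2E_t$. In particular, every $E_t$ is finite, $\Gamma_t\succ0$ almost surely, and
\begin{equation}\label{eq:Eupper}
E_n\le\frac4m\sum_{t=1}^n\nu_t.
\end{equation}

\paragraph{Step 2: a lower bound on $E_n$.}
We claim that for every $s\in(0,\frac12]$,
\begin{equation}\label{eq:Elower}
E_t-E_{t-1}\ge s\nu_t-Cs^2.
\end{equation}
Until the claim is proved, all expectations are conditional on $\gF_{t-1}$. Put
\[
\Xi=\Xi_t\bar Q_t^{-1/2},\qquad Q=\Xi^\top M\Xi,\qquad Q'=\Xi^\top\Gamma_t\Xi=\E[Q\mid\gF_t],\qquad S=\bar Q_t^{-1/2}S_t\bar Q_t^{-1/2}.
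\]
Then $\E Q=I$ and $S=Q^{1/2}UQ^{1/2}$, where $U$ is independent of $Q$ and is a standard $2\times2$ Wishart matrix with four degrees of freedom. We use the standard facts $\E U=4I$ and $\E U^{-1}=I$.

The function $\Gamma\mapsto\log\det\Gamma-\log\det(\Xi^\top\Gamma\Xi)$ is concave, because up to a constant it is the log-determinant of a Schur complement. Jensen's inequality gives
\begin{equation}\label{eq:schur}
\E\log\det\Gamma_t-\log\det\Gamma_{t-1}\le\E\log\det Q'.
\end{equation}
By the AM--GM inequality, $\log\det(Q'S^{-s})\le2\log(\frac12\tr(Q'S^{-s}))$. Since $S$ is $\gF_t$-measurable, another use of Jensen's inequality gives
\[
\E\log\det Q'\le s\,\E\log\det S+2\log\Big(\frac12\E\tr(QS^{-s})\Big).
\]
Lemma~\ref{lem:trace} with $A=Q$ and $B=U^{-1}$ shows that $\tr(QS^{-s})\le\tr(Q^{1-s}U^{-s})$. Let $\chi$ be a uniformly chosen eigenvalue of $U$. Rotation invariance gives $\E U^{-s}=\E[\chi^{-s}]I$. Also, $\E\tr Q^{1-s}\le(1-s)\E\tr Q+2s=2$. Therefore
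\[
\E\log\det Q'\le s\,\E\log\det Q+2\big(s\,\E\log\chi+\log\E\chi^{-s}\big).
\]
The expression in parentheses is smooth for $s\in(-1,1)$, since $\E\chi$ and $\E\chi^{-1}$ are finite. It vanishes at $s=0$ together with its derivative, so it is at most $Cs^2$ on $[0,\frac12]$. Substituting into \eqref{eq:schur} and averaging over $\gF_{t-1}$ proves \eqref{eq:Elower}.

Now sum \eqref{eq:Elower} with $s=8/m\le\frac12$. By \eqref{eq:Eupper}, this gives $E_n\ge2E_n-Cn/m^2$. Since $E_n$ is finite,
\begin{equation}\label{eq:E}
E_n\le Cn/d^2.
\end{equation}

\paragraph{Step 3: the information matrix of $v$.}
Define
\[
J_t=\kappa^2\sum_{j\le t}\Xi_jQ_j^{-1}\Xi_j^\top,\qquad
\hat J_t=\kappa^2\sum_{j\le t}\Xi_jS_j^{-1}\Xi_j^\top.
\]
Write $S_t=Q_t^{1/2}U_tQ_t^{1/2}$, where $U_t$ has the Wishart law above and is independent of $(G,\gF_{t-1})$. The matrix $\hat J_n$ is $\gF_n$-measurable, so
\[
\E\tr(\Gamma_n\hat J_n)=\E\tr(M\hat J_n)=\kappa^2\sum_{t=1}^n\E\tr(Q_tS_t^{-1})=\kappa^2\sum_{t=1}^n\E\tr U_t^{-1}=2n\kappa^2.
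\]
Taking expectations in $\log\det(\Gamma_n(I+\hat J_n))\le\tr(\Gamma_n(I+\hat J_n))-d$ now gives
\begin{equation}\label{eq:Jhat}
\E\log\det(I+\hat J_n)\le2n\kappa^2+E_n.
\end{equation}

To pass from $\hat J_n$ to $J_n$, let
\[
Z_t=\kappa^2Q_t^{-1/2}\Xi_t^\top(I+\hat J_{t-1})^{-1}\Xi_tQ_t^{-1/2},\qquad a_t=\tr Z_t.
\]
These are independent of $U_t$. By the matrix determinant lemma, the increment of $\log\det(I+\hat J_t)$ in round $t$ equals
\[
\log\det(I+Z_tU_t^{-1})\ge\log\big(1+a_t/\|U_t\|\big)\ge\min\{1,\|U_t\|^{-1}\}\log(1+a_t).
\]
Since $J_{t-1}\succeq0$, the increment of $\log\det(I+J_t+\hat J_t)$ is at most
\[
\log\det\big(I+Z_t(I+U_t^{-1})\big)\le2\log\big(1+a_t(1+\|U_t^{-1}\|)\big)\le2(1+\|U_t^{-1}\|)\log(1+a_t).
\]
By independence, the second increment has expectation at most $C$ times that of the first. Summing, and using \eqref{eq:E} and \eqref{eq:Jhat},
\begin{equation}\label{eq:J}
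\E\log\det(I+J_n)\le C\,\E\log\det(I+\hat J_n)\le Cn(\kappa^2+d^{-2}).
\end{equation}

\paragraph{Step 4: the posterior of $v$.}
Given $G$, $v$, and the past, the observation $\Xi_t^\top g_t$ has law $\gN(\kappa\Xi_t^\top v,Q_t)$. Condition on $G$, the learner's randomness, and its $n$ observations. By Bayes' rule, $v$ is then Gaussian with covariance $(I+J_n)^{-1}$ and some mean $\hat v$. Hence
\[
\E\|\hat v\|^2=d-\E\tr(I+J_n)^{-1}\le\E\log\det(I+J_n),
\]
using $1-(1+x)^{-1}\le\log(1+x)$. Under this conditioning, $\phi_t^\pm$ is a fixed vector in $\sB^d$. Thus $\E\ip v{\phi_t^\pm}^2\le1+\E\|\hat v\|^2$, and \eqref{eq:J} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Rescale so that $\Theta=\sB^d$, $D_\Theta=2$, and $L=1$. We construct a random sequence of convex $1$-Lipschitz functions with minimum value $0$, drawn before the interaction. We then bound the expected total loss of the points $\phi_t^+$ from below.

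\paragraph{One block.}
Let $c_1\le1$ be a small constant, and then let $d_0$ be a large one. Suppose that $d\ge d_0$ and $1\le n\le c_1d^3$. Draw $G,v,g_1,\dots,g_n$ as in Lemma~\ref{lem:info} with $\kappa=\min\{1,\sqrt{c_1d/n}\}$, and put
\[
f_t(\theta)=\Big|\frac{\ip{g_t}\theta}{2\sqrt d}-\frac\kappa4\Big|.
\]
Run the algorithm on these functions, extending it arbitrarily to any feedback on which it is undefined. Its observations are functions of $\ip{g_t}{\phi_t^\pm}$. Lemma~\ref{lem:info} therefore gives
\[
\E\ip v{\phi_t^+}^2\le1+2Cc_1d\le d/64
\]
for suitable $c_1$ and $d_0$. So $\ip v{\phi_t^+}\le\sqrt d/4$ with probability at least $3/4$. Given $G$, $v$, and $\phi_t^+$, we have $\ip{\zeta_t}{G\phi_t^+}\le0$ with probability at least $1/2$. When both events occur, $f_t(\phi_t^+)\ge\kappa/8$. Hence
\begin{equation}\label{eq:round}
\Pr\big(f_t(\phi_t^+)\ge\kappa/8\big)\ge3/8.
\end{equation}

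Let $v_0$ be the projection of $v$ onto $\ker G$. Let $\gE$ be the event that $\|v_0\|\ge\sqrt d/2$ and $\|g_t\|\le2\sqrt d$ for all $t\le n$. We have $\|v_0\|^2\sim\chi^2_{d-m}$ with $d-m\ge d/2$. Given $\zeta_t$, we have $g_t\sim\gN(0,(\|\zeta_t\|^2/m+\kappa^2)I)$. Chi-squared tail bounds give $\Pr(\gE^c)\le(2n+1)e^{-cd}\le1/8$ for $d_0$ large.

On $\gE$, all the $f_t$ are $1$-Lipschitz and vanish at the common point
\[
\theta^\star=\frac{\sqrt d}2\cdot\frac{v_0}{\|v_0\|^2}\in\sB^d.
\]
On $\gE^c$, we replace every function in the block by $\|\theta\|$ and set $\theta^\star=0$. This does not change the run on $\gE$. By \eqref{eq:round}, the expected loss in the block is at least
\[
n\cdot\frac\kappa8\cdot\Big(\frac38-\frac18\Big)\ge c\min\{n,\sqrt{dn}\}.
\]

\paragraph{Several blocks.}
Let $N'=\min\{T,\lfloor N\rfloor\}$. For $d\ge d_0$, concatenate $N'$ independent blocks of length
\[
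n=\min\{\lfloor T/N'\rfloor,\lfloor c_1d^3\rfloor\}.
\]
Fill any remaining rounds with $\|\theta-\theta^\star\|$, where $\theta^\star$ belongs to the last block. The points $\theta^\star$ have path length at most $2(N'-1)\le V$. The history before a block is independent of that block and can be treated as internal randomness of the learner. The expected total loss is therefore at least
\[
cN'\min\{n,\sqrt{dn}\}\ge c\min\{T,\sqrt{dTN'},d^2N'\}\ge c\min\{T,\sqrt{dTN},d^2N\}.
\]
The last step holds because either $N'=T$ or $N'\ge N/2$.

For $d<d_0$, use $N'$ blocks of one round each, with loss $\|\theta-\theta^\star\|$ and an independent uniform $\theta^\star\in\{\pm e_1\}$, and fill the remaining rounds as before. Each block costs at least $1$ in expectation. This gives the same bound with a smaller constant.

\paragraph{Unique minimizers.}
In the Gaussian blocks where $\gE$ holds, replace $f_t$ by $\max\{f_t(\theta),\iota\|\theta-\theta^\star\|\}$, with $\iota\in(0,1]$. Every function now has the unique minimizer $\theta^\star$ and is still convex and $1$-Lipschitz.

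In the original run, all values observed in these blocks are almost surely positive. Indeed, $f_t(0)=\kappa/4$, and for $\phi_t^\pm\ne0$ the variable $\ip{g_t}{\phi_t^\pm}$ is conditionally a nondegenerate Gaussian, by the last claim of Lemma~\ref{lem:info}. The two runs coincide when all these values exceed $2\iota$, and the probability of this tends to $1$ as $\iota\to0$. Losses are nonnegative and bounded, so for small $\iota$ at least half of the lower bound remains. By averaging, some fixed realization of the sequence attains this bound.

\paragraph{The performative instance.}
Every function in this sequence has the form $\alpha\,\ell(z_t,\cdot)$, where
\[
\ell\big((a,y,\iota,u),\theta\big)=\frac1\alpha\max\big\{|\ip a\theta-y|,\ \iota\|\theta-u\|\big\}.
\]
Let $P_t$ be the point mass at $z_t$, and let $\gD(\theta)$ be the point mass at $z=0$. With $\alpha_t\equiv\alpha$, the risks $\PR_t$ are exactly the constructed functions. Their minimum values are $0$, so $\Reg_T^\PO(\gA)\ge\sum_t\E[\PR_t(\phi_t^+)]$. This proves the theorem. \qed

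\end{document}
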